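# Shorter than Stagewise: Fitting Parity with $O(1.61^d)$ Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $d$-dimensional parity problem is the showcase for boosting with optimal rules, which learns it with about one rule for each of the $2^d$ orthants. However, optimizing one rule at a time does not reveal how small an ensemble can be when all rules are chosen together. The best bounds known to us on the minimum size are $(3/2)^d$ from below and $O(5^{d/3})\approx 1.71^d$ from above, both from the study of threshold-of-AND circuits. Here, we improve the upper bound exponentially: parity is exactly equal to a sum of at most $8\cdot 1.61^d$ rules. The main idea is to place rules on a random linear code and to cancel the unwanted lower-order interactions recursively. The same construction matches a simple lower bound on the squared rule weights. For noise-free data with $n$ examples spread evenly over the cube, it thereby determines the least regularized risk of $k$ rules up to a factor $1+o(1)$. This holds for every fixed non-negative, differentiable, convex margin loss and all $k\le 2^d$, provided that the regularization parameter $\lambda$ satisfies $n/\lambda=O(2.47^d)$. The base of the minimum size for an exact fit remains open between $1.5$ and $1.61$.

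## 1 Introduction

An additive rule ensemble is easier to understand the fewer rules it has. With this motivation, Boley, Teshuva, Le Bodic, and Webb [3] replace the greedy base learner of gradient boosting by an exact one. Their leading example is the noisy parity problem, on which greedy rules fail while optimal rules approximate an ensemble of $2^d$ rules, one per orthant. However, an ensemble of optimal rules need not be an optimal ensemble, and they name the global optimization of all rules as the next goal.

This paper asks how much global optimization can gain on that same example. We show that (i) *exponentially fewer than $2^d$ rules suffice for an exact fit*, and also exponentially fewer than in the best previous construction known to us. We further show that (ii) *the optimal size/risk curve is given asymptotically by a one-dimensional minimization*, for noise-free, evenly spread data and unless the regularization is extremely weak. The second result is a limit that no fitting algorithm can pass and that our construction approaches.

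### 1.1 Related Work

*Rule boosting* applies gradient boosting [6, 8] to conjunctions of threshold conditions. The variant of [3] maximizes the second-order objective exactly in each round and never revises a weight. Yang et al. [11] refit all weights after each round and adapt the objective accordingly. Both methods still select one condition at a time.

In *circuit complexity*, the sign of a rule ensemble over binary features is called a threshold-of-AND circuit. Minsky and Papert [10] show that parity needs all $2^d$ conjunctions if negated features are forbidden. With negations, Goldmann [9] proves an exponential lower bound, which Basu, Bhatnagar, Gopalan, and Lipton [2, Thm. 6.5] raise to $(3/2)^d$. The best upper bound we are aware of is $O(5^{d/3})$ [2, Sec. 6]. It arises because parity on three bits is a sum of four point rules and a constant, and $d/3$ such expressions can be multiplied out.

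Classifying only 99% of the points correctly is far easier. Polynomials of degree $O(\sqrt d)$, and hence $d^{O(\sqrt d)}$ rules, suffice for this [1]. Our results concern exact fits and convex risks, for which no such shortcut exists (Prop. 2.2).

Our construction starts from the *aliasing* identity for regular fractional factorial designs [4], which is Poisson summation over a linear code. Bravyi and Gosset [5] use sums over random subspaces in a related way, to approximate a product state by few stabilizer states. The new step here is to remove the resulting error exactly by recursion, balancing the size of the code against the cost of the corrections. To identify the limit of this recursion, we prove a weighted form of the discrete uncertainty principle [7].

### 1.2 Contributions

Let $\varphi=(1+\sqrt5)/2\approx1.618$ be the golden ratio, and let $\psi=4/\varphi\approx 2.472$.

1. We give a randomized procedure that represents parity exactly with at most $\frac92\varphi^d$ rules in expectation (Thm. 3.1). The order $\varphi^d$ is optimal among recursions that place point rules and then cancel each remaining interaction separately (Prop. 3.1).
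2. As our main result, we lower the bound to $8\cdot1.61^d$ by sharing rules between the low-order corrections (Thm. 3.2). The bound also applies to threshold-of-AND circuits and to Bayes-optimal classification of noisy parity at any noise level.
3. For $\varphi^d\ll k\le2^d$, we show that the least sum of squared weights of an exact $k$-rule fit is $(1+o(1))4^d/k$ (Thm. 4.1). For noise-free, evenly spread data with $n/\lambda=o(\psi^d)$, this yields the asymptotically optimal regularized risk at every size $k\le 2^d$ (Thm. 4.2).

We do not improve the lower bound $(3/2)^d$.

## 2 Rule Ensembles for Parity

### 2.1 Additive Rule Ensembles

We identify $\{0,1\}^d$ with $\mathbb F_2^d$ and write $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$ and $v\in\mathbb F_2^S$, the **query** $q_{S,v}(x)=\mathbf 1(x_S=v)$ is a conjunction of $|S|$ conditions. A **rule** is a query multiplied by a real **weight**. It is a **point rule** if $S=[d]$.

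An **ensemble** is a finite list of rules, and it computes their sum $f=\sum_{i=1}^k w_iq_i$. Its **size** is $|f|=k$, and its **penalty** is $\Omega(f)=\sum_i w_i^2$. Both are properties of the list. As in boosting, a query may occur more than once, but none of our upper bounds relies on this.

The **interaction** of the features in $S$ is $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and **parity** is $\chi=\chi_{[d]}$. Every real function on the cube has a unique expansion
$$g=\sum_S\hat g(S)\chi_S,\qquad \hat g(S)=E_x[g(x)\chi_S(x)],$$
where $x$ is uniform. It has **degree** at most $b$ if $\hat g(S)=0$ whenever $|S|>b$. In particular,
$$q_{S,v}=2^{-|S|}\sum_{T\subseteq S}\chi_T(v)\,\chi_T. \tag{2.1}$$

Let $R(d)$ be the least size of an ensemble with $f=\chi$. Let $R_\pm(d)\le R(d)$ be the least size of an ensemble with $\chi f>0$ everywhere. Up to one constant rule, $R_\pm(d)$ is the least number of AND gates in a threshold-of-AND circuit for parity.

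### 2.2 The Noisy Parity Problem

In the problem of [3], a center $C$ is uniform on $\{-1,1\}^d$, the features are $X\mid C\sim N(C,\sigma^2I_d)$, and the target is $Y=\prod_iC_i$. Queries may compare features with arbitrary thresholds. We have $E[Y\mid X]=\prod_i\tanh(X_i/\sigma^2)$, so we call an ensemble **Bayes-optimal** if $f(X)\prod_iX_i>0$ almost surely. The additional thresholds turn out not to help.

**Proposition 2.1.** *For every $\sigma>0$, the least size of a Bayes-optimal ensemble is $R_\pm(d)$.*

*Proof.* An ensemble on the cube with $\chi f>0$ becomes Bayes-optimal by substituting $x_i=\mathbf 1(X_i\le0)$.

Conversely, let $f$ be Bayes-optimal. The law of $X$ is invariant under sign changes. Hence there is an $a\in(0,\infty)^d$ such that $f$ has the correct strict sign at all $2^d$ points $((-1)^{x_i}a_i)_{i\in[d]}$. On these points, each threshold condition is either constant or fixes one bit of $x$. Thus $f$ restricts to an ensemble on the cube that is no larger and has the sign of $\chi$. ∎

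### 2.3 Objective Function

All statements about risk refer to the **balanced parity data**. These are $n$ examples $(x,\chi(x))$ in which every $x\in\{0,1\}^d$ occurs equally often. We consider **margin losses** $\ell(yf(x))$, where $\ell:\mathbb R\to[0,\infty)$ is convex and differentiable. Examples are the squared loss $\ell(u)=(1-u)^2$ and the logistic loss $\ell(u)=\log(1+e^{-u})$. For $\lambda\ge0$, the **empirical risk** and the **regularized risk** are
$$\hat L(f)=E_x\,\ell(\chi(x)f(x)),\qquad \hat L_\lambda(f)=\hat L(f)+\frac{\lambda}{2n}\Omega(f).$$
The penalty is scaled as in the derivation of the boosting objective in [3].

The lower bound of Basu et al. [2] extends directly to these risks.

**Proposition 2.2.** *Every ensemble of size $k$ satisfies $\hat L(f)\ge\ell(0)\,(1-k(2/3)^d)$. Moreover, $R_\pm(d)\ge(3/2)^d$.*

*Proof.* Choose a random subcube $F$ by independently setting each coordinate to $0$, setting it to $1$, or leaving it free, each with probability $1/3$. For a query $q$, the mean of $\chi q$ over $F$ is a product with one factor per coordinate. If $q$ fixes the coordinate, the factor vanishes when $F$ fixes it to the opposite value. Otherwise, the factor vanishes when $F$ leaves it free. So the mean is non-zero with probability at most $(2/3)^d$.

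Therefore $\chi f$ has mean zero on $F$ with probability at least $1-k(2/3)^d$. In this event $\chi f$ is not positive throughout $F$, which gives the second claim. In the same event, the mean loss on $F$ is at least $\ell(0)$ by Jensen's inequality. The first claim follows because $\ell\ge0$ and a uniform point of the random subcube is uniform on the cube. ∎

A second constraint concerns the weights. By (2.1), only point rules contribute to $\hat f([d])$, and one of weight $w$ contributes $\pm2^{-d}w$. Let $\Omega_{\rm pt}(f)\le\Omega(f)$ be the penalty of the point rules alone. The Cauchy–Schwarz inequality gives
$$\hat f([d])^2\le 4^{-d}\,|f|\,\Omega_{\rm pt}(f). \tag{2.2}$$

Thus a small accurate ensemble needs a few point rules of very large weight, whose overshoot is corrected by other rules. Stagewise fitting cannot produce such weights. For the squared loss, **rule boosting** [3] starts from $f_0=0$. In round $t$ it selects a query $q_t$, covering a set of examples $I_t$, and adds it with weight
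$$w_t=\frac{\sum_{i\in I_t}(y_i-f_{t-1}(x_i))}{\lambda/2+|I_t|}.$$

**Proposition 2.3.** *For the squared loss, any $\lambda\ge0$, and any base learner, the boosted ensemble of size $k=\kappa2^d$ with $\kappa\le1$ satisfies*
$$\hat L(f_k)\ge\left(\frac{1-\kappa}{1+\kappa}\right)^2.$$

*Proof.* Round $t$ lowers $\hat L$ by exactly $w_t^2(|I_t|+\lambda)/n$. For a point rule this is at least $2^{-d}w_t^2$. Write $\hat L(f_k)=z^2$ with $0\le z\le1$. Then $\Omega_{\rm pt}(f_k)\le2^d(1-z^2)$, and (2.2) gives $\hat f_k([d])^2\le\kappa(1-z^2)$.

By Jensen's inequality, $z^2\ge(1-\hat f_k([d]))^2$, so $\hat f_k([d])\ge1-z$. Together these yield $1-z\le\kappa(1+z)$, which is the claim. ∎

## 3 A Short Exact Ensemble

We build the ensemble from the highest-order interaction downwards, using two techniques. *Alias cancellation* produces one interaction from few rules while creating few unwanted ones. *Shared cancellation* removes all remaining low-order interactions with one common set of rules.

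### 3.1 Alias Cancellation

For $S\subseteq[d]$ and a non-empty set $M\subseteq\mathbb F_2^S$, define the ensemble
$$A_{S,M}=\frac{2^{|S|}}{|M|}\sum_{v\in M}\chi_S(v)\,q_{S,v}.$$
It has size $|M|$ and penalty $4^{|S|}/|M|$. By (2.1),
$$A_{S,M}=\chi_S+\sum_{T\subsetneq S}a_T\chi_T,\qquad a_T=\frac1{|M|}\sum_{v\in M}\chi_{S\setminus T}(v). \tag{3.1}$$
We call $T\subsetneq S$ an **alias** if $a_T\ne0$. Linear structure in $M$ makes aliases rare.

**Lemma 3.1.** *Let $K\ge1$ be a power of two and $t\ge1$ an integer with $tK\le2^{|S|}$. Let $U\subseteq\mathbb F_2^S$ be a uniformly random subspace with $K$ elements. Let $M$ be the union of $t$ distinct cosets of $U$, chosen uniformly. Then, for every $T\subsetneq S$,*
$$P(a_T\ne0)\le\frac1K,\qquad E[a_T]=0,\qquad E[a_T^2]\le\frac1{tK}.$$
*If $K=2^{|S|}$, there are no aliases.*

*Proof.* Let $y\neq0$ be the indicator vector of $S\setminus T$. If $y\notin U^\perp$, then $\chi_{S\setminus T}$ sums to zero on every coset, so $a_T=0$. The space $U^\perp$ is uniform among the subspaces with $2^{|S|}/K$ elements. Hence
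$$P(y\in U^\perp)=\frac{2^{|S|}/K-1}{2^{|S|}-1}\le\frac1K,$$
and this probability is zero for $K=2^{|S|}$.

If $y\in U^\perp$, then $\chi_{S\setminus T}$ equals $1$ on half of the cosets and $-1$ on the others. Given such a $U$, the coefficient $a_T$ is the mean of $t$ signs drawn without replacement from a balanced population. These signs have mean zero and are negatively correlated. So $a_T$ has conditional mean zero and conditional second moment at most $1/t$. ∎

The lemma explains where the golden ratio comes from. Suppose that an interaction of order $i<j$ costs about $\rho^i$ rules. Then one of order $j$ costs about $K+(1+\rho)^j/K$ rules, which is of order $(1+\rho)^{j/2}$ for the best $K$. The recursion sustains itself when $\rho^2=1+\rho$.

Accordingly, let $K_j$ be the smaller of $2^j$ and the unique power of two in $[\frac32\varphi^j,3\varphi^j)$. We state the procedure for an arbitrary target function, as this is needed in Sec. 4.

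> **Algorithm 1: Alias Cancellation.** Input: $g:\{0,1\}^d\to\mathbb R$.
>
> 1. Let $f$ be the empty ensemble, and set $c_S=\hat g(S)$ for all $S$.
> 2. For each $S\subseteq[d]$ in order of decreasing cardinality, if $c_S\ne0$:
>    - draw $M$ as in Lemma 3.1 with $K=K_{|S|}$ and $t=1$;
>    - append the rules of $c_SA_{S,M}$ to $f$;
>    - replace $c_T$ by $c_T-c_Sa_T$ for all $T\subsetneq S$, then set $c_S=0$.
> 3. Return $f$.

**Theorem 3.1.** *Algorithm 1 always returns an ensemble with $f=g$. Its queries are distinct and have at most $\deg g$ conditions each. Moreover,*
$$E|f|\le\frac92\sum_{S:\,\hat g(S)\ne0}\varphi^{|S|},\qquad E\,\Omega(f)\le2\sum_S\hat g(S)^2\,\psi^{|S|}.$$
*In particular, $R(d)\le\frac92\varphi^d$.*

*Proof.* By (3.1), every step preserves the identity $g=f+\sum_Sc_S\chi_S$. The step for $S$ sets $c_S$ to zero and otherwise changes only coefficients of proper subsets, which are processed later. So all coefficients vanish at the end. Each $S$ is processed once and contributes distinct queries on exactly the features in $S$. No set with $|S|>\deg g$ contributes.

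For the two bounds, consider the potentials
$$\Phi=|f|+\frac92\sum_{S:\,c_S\ne0}\varphi^{|S|},\qquad \Psi=\Omega(f)+2\sum_Sc_S^2\,\psi^{|S|}.$$
They start at the claimed bounds and end at $|f|$ and $\Omega(f)$. It therefore suffices to show that, conditionally on the past, no step increases either potential in expectation. Consider a step with $c=c_S\ne0$, $j=|S|$, and $K=K_j$.

If $K=2^j$, there are no aliases. Then $\Delta\Phi=K-\frac92\varphi^j<0$ because $K<3\varphi^j$. Also $\Delta\Psi=c^2(2^j-2\psi^j)<0$.

Otherwise $K=u\varphi^j$ with $\frac32\le u<3$. A zero coefficient can become non-zero only at an alias. Using Lemma 3.1 and $\sum_{T\subseteq S}\varphi^{|T|}=(1+\varphi)^j=\varphi^{2j}$, we obtain
$$E\,\Delta\Phi\le K-\frac92\varphi^j+\frac92\,\frac{\varphi^{2j}}K=\frac{(u-\frac32)(u-3)}{u}\,\varphi^j\le0.$$
The lemma also gives $E(c_T-ca_T)^2\le c_T^2+c^2/K$. Since $1+\psi<4$ and $K\ge\frac32\varphi^j$,
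$$E\,\Delta\Psi\le c^2\left(\frac{4^j}K-2\psi^j+\frac{2(1+\psi)^j}K\right)\le c^2\left(\frac{3\cdot4^j}{K}-2\psi^j\right)\le0.\qquad∎$$

One might hope to do better by choosing the point rules more carefully than at random. To test this, let $R_{\rm sep}(0)=1$ and
$$R_{\rm sep}(d)=\min_A\Big(|A|+\sum_{S\ne[d]:\ \hat A(S)\ne0}R_{\rm sep}(|S|)\Big).$$
Here $A$ ranges over all ensembles of point rules with $\hat A([d])=1$, with arbitrary locations and weights. This is the optimal cost of the recursion when every unwanted interaction is cancelled separately.

**Proposition 3.1.** *For all $d\ge 0$, we have $\varphi^d\le R_{\rm sep}(d)\le\frac92\varphi^d$.*

*Proof.* We use induction on $d$, and the case $d=0$ is clear. For the upper bound, take $A=A_{[d],M}$ with $K=K_d$ and $t=1$. The estimates of $\Delta\Phi$ above show that the expected cost is at most $\frac92\varphi^d$.

For the lower bound, Lemma A.1 in the appendix states that any admissible $A$ of size $K$ satisfies
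$$\sum_{S:\,\hat A(S)\ne0}\varphi^{|S|}\ge\frac{(1+\varphi)^d}K=\frac{\varphi^{2d}}K.$$
The term $S=[d]$ accounts for $\varphi^d$ of this sum. So the cost of $A$ is at least $K+\varphi^{2d}/K-\varphi^d\ge\varphi^d$. ∎

### 3.2 Shared Cancellation

The golden ratio is nevertheless not the true base. Deep in the recursion, many branches produce interactions of low order. All of these lie in one space of moderate dimension, and a basis for that space has to be paid for only once.

**Theorem 3.2.** *For all $d\ge1$, we have $R_\pm(d)\le R(d)\le8\cdot1.61^d$.*

*Proof.* Fix the real number $b=0.183\,d$. For $j\ge0$, let $r(j)$ be the least size of an ensemble $f$ on $j$ features such that $\chi_{[j]}-f$ has degree at most $b$. Then $r(j)=0$ for $j\le b$, and $1\le r(j)\le2^j$ for $j>b$. Every function of degree at most $b$ is a linear combination of the queries $\prod_{i\in T}x_i$ with $|T|\le b$. Hence
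$$R(d)\le r(d)+\sum_{i\le b}\binom di. \tag{3.2}$$

We first show that, for every power of two $K\ge1$,
$$r(j)\le K+\frac1K\sum_{i<j}\binom ji r(i). \tag{3.3}$$
This is trivial for $K>2^j$. Otherwise draw $M$ as in Lemma 3.1 with $S=[j]$ and $t=1$. For each alias $T$, let $f_T$ be an ensemble of size $r(|T|)$ such that $\chi_T-f_T$ has degree at most $b$. By (3.1), the ensemble $A_{[j],M}-\sum_{T\text{ alias}}a_Tf_T$ differs from $\chi_{[j]}$ by a function of degree at most $b$. Its expected size is at most the right-hand side of (3.3).

Next, (3.3) turns one exponential bound into another. For all $\alpha,\rho>0$,
$$r(j)\le\alpha\rho^j\ \text{ for all } j\quad\Longrightarrow\quad r(j)\le\tfrac52\sqrt\alpha\,\big(\sqrt{1+\rho}\big)^j\ \text{ for all } j. \tag{3.4}$$
Only $j>b$ needs an argument. In that case $N=\alpha(1+\rho)^j\ge r(j)\ge1$, so there is a power of two $K\ge1$ with $\sqrt N\le K<2\sqrt N$. Then (3.3) gives $r(j)\le K+N/K\le\frac52\sqrt N$.

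For an initial bound, expand $\chi_{[j]}=\prod_i(1-2x_i)$ into monomials and keep those of degree greater than $b$. This gives
$$r(j)\le\sum_{i>b}\binom ji\le\sum_i\binom ji62^{\,i-b}=62^{-b}\,63^j.$$
We may thus start from $\alpha=\frac{25}4\,62^{-b}$ and $\rho=63$ and apply (3.4) six times. Each application preserves the factor $\frac{25}4$ and halves the exponent of $62$. The base runs through
$$63,\quad 8,\quad 3,\quad 2,\quad \sqrt3,\quad \sqrt{1+\sqrt3},\quad \sqrt{1+\sqrt{1+\sqrt3}}<1.6288.$$
Since $62^{-0.183/64}<0.9883$, we obtain
$$r(d)\le\tfrac{25}4\,(0.9883\cdot1.6288)^d\le\tfrac{25}4\cdot1.61^d.$$

Finally, let $H(p)=-p\ln p-(1-p)\ln(1-p)$. The standard entropy bound gives $\sum_{i\le b}\binom di\le e^{H(0.183)d}$, and $H(0.183)<0.4760<\ln1.61$. So (3.2) yields $R(d)\le\frac{29}4\cdot1.61^d$. ∎

## 4 The Optimal Size/Risk Curve

We now evaluate the construction by the regularized risk, which is the quantity that rule boosting tries to minimize.

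**Setting.** By (2.2), every exact fit with at most $k$ rules has penalty at least $4^d/k$. The ensemble with one rule per vertex attains this bound at $k=2^d$. The next result shows that the bound remains asymptotically attainable for exponentially smaller $k$, because the corrections use a negligible share of both the rules and the penalty.

**Theorem 4.1.** *Let $k$ be an integer with $11\varphi^d<k\le2^d$, and set*
$$\gamma=\frac{1+4\cdot0.87^d}{1-11\varphi^d/k}.$$
*There is an ensemble of at most $k$ rules with distinct queries such that $f=\chi$ and $\Omega(f)\le\gamma\,4^d/k$.*

*Proof.* Let $K$ be the power of two in $[\varphi^d,2\varphi^d)$, and let $t=\lfloor(k-9\varphi^d)/K\rfloor$. Then $t\ge1$ and
$$k-11\varphi^d<tK\le k-9\varphi^d.$$
Draw $M\subseteq\mathbb F_2^d$ as in Lemma 3.1 with these parameters. Run Algorithm 1 on $\chi-A_{[d],M}=-\sum_{T\ne[d]}a_T\chi_T$ and call the result $f'$. By Lemma 3.1 and Theorem 3.1,
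$$E|f'|\le\frac92\,\frac{(1+\varphi)^d}K\le\frac92\varphi^d,\qquad E\,\Omega(f')\le\frac{2(1+\psi)^d}{tK}.$$
Divide $|f'|$ and $\Omega(f')$ by these two bounds. The sum of the quotients has expectation at most $2$, so in some outcome both quotients are at most $2$.

For that outcome, $f=A_{[d],M}+f'$ equals $\chi$ and has size at most $tK+9\varphi^d\le k$. Its queries are distinct because $f'$ contains no point rules. As $(1+\psi)/4<0.87$,
$$\Omega(f)\le\frac{4^d+4(1+\psi)^d}{tK}\le\gamma\,\frac{4^d}k.\qquad∎$$

**Overall Results.** Let $L^*(k)$ be the infimum of $\hat L_\lambda$ over all ensembles of size at most $k$. Define
$$V(s)=\inf_{\theta\in\mathbb R}\big(\ell(\theta)+s\theta^2\big),\qquad s_k=\frac{\lambda\,4^d}{2nk}.$$

**Theorem 4.2.** *Fix a margin loss $\ell$ and consider the balanced parity data.*

1. *For all $k\ge1$ and $\lambda\ge0$, we have $L^*(k)\ge V(s_k)$.*
2. *For $11\varphi^d<k\le2^d$ and $\lambda\ge0$, we have $L^*(k)\le\gamma\,V(s_k)$, with $\gamma$ as in Theorem 4.1.*
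3. *If $d\to\infty$ with $\lambda>0$ and $n/\lambda=o(\psi^d)$, then $L^*(k)=(1+o(1))\,V(s_k)$ uniformly over $1\le k\le2^d$.*

*Proof.* For part 1, let $|f|\le k$ and $\theta=\hat f([d])$. Jensen's inequality gives $\hat L(f)\ge\ell(\theta)$, and (2.2) gives $\frac\lambda{2n}\Omega(f)\ge s_k\theta^2$.

For part 2, multiply all weights of the ensemble from Theorem 4.1 by an arbitrary $\theta$. The regularized risk is then at most $\ell(\theta)+\gamma s_k\theta^2\le\gamma(\ell(\theta)+s_k\theta^2)$.

For part 3, put $\omega=\lambda\psi^d/(2n)$, so that $\omega\to\infty$ and $s_k=\omega\varphi^d/k$. For $k\ge\sqrt\omega\,\varphi^d$ we have $\gamma=1+o(1)$ uniformly, and parts 1 and 2 apply. For smaller $k$ we have $s_k>\sqrt\omega$. The empty ensemble and the tangent bound $\ell(\theta)\ge\ell(0)+\ell'(0)\theta$ then give
$$\ell(0)\ge L^*(k)\ge V(s_k)\ge\ell(0)-\frac{\ell'(0)^2}{4\sqrt\omega}.$$
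This proves the claim if $\ell(0)>0$. If $\ell(0)=0$, both $L^*(k)$ and $V(s_k)$ are zero. ∎

**Analysis.** For the squared loss, $V(s)=s/(1+s)$. Take a fixed number $m$ of examples per vertex, a fixed $\lambda>0$, and $k=\kappa2^d$ with $\kappa\le1$. The optimal curve is then
$$L^*(k)=(1+o(1))\,\frac{\lambda}{\lambda+2m\kappa}.$$
Table 1 compares it with Proposition 2.3 for $m=100$, the number of examples per cluster in the parity experiment of [3].

| $k/2^d$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|
| rule boosting (lower bound) | 0.960 | 0.818 | 0.669 | 0.360 | 0.111 |
| best ensemble (limit as $d\to\infty$) | 0.333 | 0.091 | 0.048 | 0.020 | 0.010 |

*Table 1: Regularized squared risk on the balanced parity data with $n=100\cdot2^d$ and $\lambda=1$. The entries are computed from Prop. 2.3 and Thm. 4.2. The first row holds for every base learner, including the optimal one.*

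Without regularization the gap in size is exponential. With $8\cdot1.61^d$ rules, the best ensemble has squared risk zero, while boosting still has risk $1-o(1)$. With $o(1.5^d)$ rules, every ensemble has risk $1-o(1)$ by Proposition 2.2.

## 5 Conclusions

Parity can be written exactly as a sum of $O(1.61^d)$ rules. This improves exponentially both on stagewise fitting with the squared loss and on the $O(5^{d/3})$ construction for threshold-of-AND circuits. For balanced noise-free data with $n/\lambda=o(\psi^d)$, alias cancellation also attains the optimal regularized risk asymptotically. This settles how much global optimization can gain in that setting.

These results concern representation, and the gains appear only as $d$ grows. For instance, $\frac92\varphi^d$ falls below $2^d$ at $d=8$ and below $5^{d/3}$ at $d=28$. Also, Proposition 2.3 does not cover boosting with refitted weights [11].

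The main open question is the true exponential base of $R(d)$ and of $R_\pm(d)$, each of which lies between $1.5$ and $1.61$. By Proposition 3.1, a better choice of point rules alone cannot take separate cancellation below the golden ratio. Sharing more of the corrections, as begun in Theorem 3.2, is therefore the natural next step.

## A Technical Results

For $\rho\ge1$ and a function $g$ on a cube, write $N(g)=\sum_{S:\,\hat g(S)\ne0}\rho^{|S|}$. For $\rho=1$, the following inequality is the usual discrete uncertainty principle.

**Lemma A.1.** *If $g:\{0,1\}^d\to\mathbb R$ is non-zero on at most $K$ points and $\hat g([d])\ne0$, then $N(g)\ge(1+\rho)^d/K$.*

*Proof.* We use induction on $d$. For $d=0$ we have $N(g)=1$ and $K\ge1$.

For $d\ge1$, let $g_0$ and $g_1$ be the restrictions of $g$ to $x_d=0$ and $x_d=1$, and put $g_\pm=g_0\pm g_1$. For $S\subseteq[d-1]$ we have $\hat g(S)=\frac12\hat g_+(S)$ and $\hat g(S\cup\{d\})=\frac12\hat g_-(S)$. Hence
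$$N(g)=\rho\,N(g_-)+N(g_+).$$
Both $g_+$ and $g_-$ are non-zero on at most $K$ points, and $\hat g_-([d-1])\ne0$. With $B=(1+\rho)^{d-1}/K$, the induction hypothesis gives $N(g_-)\ge B$. If also $N(g_+)\ge B$, we are done.

So suppose that $N(g_+)<B$. Then $\hat g_+([d-1])=0$, again by the induction hypothesis. It follows that both $\hat g_0([d-1])$ and $\hat g_1([d-1])$ are non-zero. One of the two restrictions, say $g_i$, is non-zero on at most $K/2$ points, so $N(g_i)\ge2B$. Since $g_i=\frac12(g_+\pm g_-)$, we get $N(g_+)+N(g_-)\ge2B$. Finally, $\rho\ge1$ and $N(g_-)\ge N(g_+)$ imply
$$N(g)\ge\frac{1+\rho}2\big(N(g_-)+N(g_+)\big)\ge(1+\rho)B,$$
as required. ∎
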